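# Exact Low Rank in Forward–Backward Representations via Adaptive Temporal Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward–backward (FB) representations model successor measures by a low-rank factorization, but continuous dynamics typically have infinite rank. Repeating each action for a fixed time can attenuate the spectral tail without removing it. In this work, we determine how far the rank can be reduced when the repetition ends adaptively. The answer is the number of *rooms*: disjoint sets in which the dynamics can linger for $k$ steps. For every Markov chain with at most $d$ rooms, we construct a termination rule of duration $O(k\log d)$ whose exit distribution is, from every start, **exactly** a mixture of $O(d)$ fixed distributions. With duration $O(k\log^2 d)$, these distributions live on disjoint sets, which gives an exact finite-state model. The constants are universal, and no reversibility, spectral gap or smoothness is assumed. Conversely, no rule of mean duration at most $k/8$ has rank below the number of rooms, even approximately, and the factor $\log d$ is necessary up to $\log\log d$. As consequences, approximately low-rank dynamics become exactly low-rank, and the abstract model has an FB representation without truncation or realization error.

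## 1 Introduction

The successor representation (SR) records discounted future occupancies and thereby separates dynamics from rewards (Dayan, 1993). FB representations factorize it for a whole family of policies, so that new rewards can be optimized without further learning (Blier et al., 2021; Touati and Ollivier, 2021). This factorization has low rank, whereas the true SR does not.

Azad et al. (2026) propose to reduce this mismatch by changing how the agent interacts with its environment. They repeat each action for a fixed number of steps and bound the value error by three terms: the cost of repetition, a spectral truncation error, and a realization error. Their analysis covers finite, diagonalizable dynamics, with constants that grow with the number of states. They leave continuous spaces and adaptive abstractions open. The underlying question is: *what rank can temporal abstraction of a given duration achieve, and which property of the environment decides it?*

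We answer this question for all termination rules and all Markov chains on standard Borel spaces, up to a constant factor in rank and a logarithmic factor in duration. There is an evident obstruction. If the chain can linger in many disjoint sets, a short abstraction must remember which one it started in. Our main theorem shows that this is the only obstruction. When it is absent, adaptive termination removes the spectral tail entirely.

Finally, we apply the theorem to control. Holding each action until a suitable termination time produces a finite model that evaluates every abstract policy exactly, for every bounded reward. Of the three error terms, only the cost of the abstraction remains.

## 2 Related Works

Dubail et al. (2025) show that shifting the SR in time makes it approximately low-rank, relate the required shift to local mixing, and derive estimation guarantees. Their explicit shift bounds involve the smallest stationary probability. Our conclusions are exact and independent of the size of the state space, but we do not address estimation.

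Agarwal et al. (2020) separate low-rank, latent-variable and block MDPs. The number of latent variables can be exponential in the square root of the rank, and the number of blocks can be unbounded at rank two. We show that these gaps close, for each action, after polylogarithmically many steps of adaptive repetition. For a nonnegative matrix of exact rank $d$, Beasley and Laffey (2009) bound the nonnegative rank of its square by $d^2$. Our bound is linear and needs only approximate rank.

Termination rules are part of the options framework (Sutton et al., 1999). Exact abstract models follow from conditions on exit or entrance distributions (Rogers and Pitman, 1981; Konidaris et al., 2018; Eberhard et al., 2026). These works take such conditions as hypotheses, whereas we construct rules that enforce one.

The closest results come from Markov chain theory. The least time needed to stop in *one* distribution from every start is the forget time. It is comparable to averaged mixing times and to hitting times of large sets (Aldous et al., 1997; Oliveira, 2012; Peres and Sousi, 2015). Our theorem is a higher-rank counterpart, much as higher-order Cheeger inequalities extend Cheeger's inequality (Lee et al., 2014). Kendall and Montana (2002) find a countable latent chain inside any chain with a transition density, sampled every second step. We obtain finitely many latent states and determine their number.

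Our proofs use regeneration by splitting (Nummelin, 1978), a greedy argument from channel coding (Barman and Fawzi, 2018), and the entropy method for random walks (Kaimanovich and Vershik, 1983; Benjamini et al., 2015).

## 3 Background

A reward-free MDP is a tuple $(\mathcal S,\mathcal A,(P_a)_a,\gamma)$, with a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$, Markov kernels $P_a$, and $\gamma\in(0,1)$. We write $|\mu|$ for the mass of a measure and $\|\mu\|$ for its total variation norm, the $L^1$ norm of its density. The normalized SR of a Markov kernel $K$ with horizon $m\ge1$ is

$$K^{(m)}=\frac1m\sum_{j\ge1}\Big(1-\frac1m\Big)^{j-1}K^j .$$

The constants $c$, $C$ and those in $O(\cdot)$ are universal.

### 3.1 Forward-Backward Representation

An FB representation of dimension $D$ consists of a vector $B$ of $D$ measures on $\mathcal S\times\mathcal A$, a map $F$ with values in $\mathbb R^D$, and policies $(\pi_z)_{z\in\mathbb R^D}$ such that

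$$M^{\pi_z}(s,a,\cdot)=F(s,a,z)^\top B,\qquad \pi_z(s)\in\arg\max_a F(s,a,z)^\top z. \tag{1}$$

Here $M^\pi$ is the discounted state–action occupancy. A reward $r$ is encoded as $z_r=\int r\,dB$.

### 3.2 Three Notions of Rank

The *rank* of a kernel $K$ is the dimension of the span of the measures $K(x,\cdot)$. Its *nonnegative rank* is the least $D$ for which

$$K(x,\cdot)=\sum_{i=1}^D\varphi_i(x)\,\mu_i\qquad\text{for all }x,$$

with measurable $\varphi_i\ge0$ and probability measures $\mu_i$, which we call *anchors*. Its *block rank* is the least such $D$ when the anchors must be concentrated on disjoint sets, called *cells*. In that case, the law of the next state given its cell does not depend on the current state. Each of the three ranks is at most the next.

## 4 Adaptive Temporal Abstraction in Forward-Backward Representations

We first treat one Markov chain $(X_t)$ with kernel $P$. It may describe a held action or any stationary closed-loop skill. All proofs are in Appendix A.

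### 4.1 Termination Rules and Rooms

**Definition 4.1 (Termination Rule).** Let $\mathcal F_t$ be generated by $X_0,\dots,X_t$ and independent uniform variables $U_0,\dots,U_t$. A *termination rule* is a stopping time $\tau\ge1$ for this filtration. Its *exit kernel* is $K_\tau(x,\cdot)=\mathbb P_x(X_\tau\in\cdot)$. It has *duration at most $T$* if

$$\mathbb E_x[(\tau-t)_+\mid\mathcal F_t]\le T\qquad\text{for all }x\text{ and }t.$$

Both $P^k$ and $P^{(k)}$ are exit kernels. Our lower bounds will use only the weaker condition that the *mean duration* $\sup_x\mathbb E_x\tau$ is small.

**Definition 4.2 (Rooms).** A measurable set $W$ is a *$k$-room* if some state $x$ satisfies

$$\mathbb P_x(X_0,\dots,X_k\in W)\ge 3/4 .$$

We write $N(k)\in\mathbb N\cup\{\infty\}$ for the supremum of the sizes of families of pairwise disjoint $k$-rooms.

### 4.2 Rooms Determine the Attainable Rank

**Proposition 4.3 (Rooms Obstruct Low Rank).** *Let $\tau$ have mean duration at most $k/8$. If a signed kernel $K'$ satisfies $\|K_\tau(x,\cdot)-K'(x,\cdot)\|<1/4$ for all $x$, then its rank is at least $N(k)$.*

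Our main result is the converse.

**Theorem 4.4 (Exact Low Rank from Few Rooms).** *Let $P$ be any Markov kernel on a standard Borel space. Let $k\ge1$ and $d\ge2$ be integers with $N(k)\le d$. Then there are termination rules with*

- *(a) duration $O(k\log d)$ and an exit kernel of nonnegative rank $O(d)$;*
- *(b) duration $O(k\log^2 d)$ and an exit kernel of block rank $O(d)$;*
- *(c) duration $O(k)$ and an exit kernel of nonnegative rank $O(d^9)$.*

Together, the two directions turn a crude approximation into an exact factorization.

**Corollary 4.5 (Approximate Rank Becomes Exact Rank).** *Let $K$ be the exit kernel of a rule of mean duration at most $T\in\mathbb N$, for example $P^T$ or the normalized SR $P^{(T)}$. Suppose that a signed kernel $K'$ of rank at most $d$ satisfies*

$$\sup_x\|K(x,\cdot)-K'(x,\cdot)\|\le\varepsilon<1,$$

*where $d\ge2$. Then the conclusions of Theorem 4.4 hold with $k=T$ and constants depending only on $\varepsilon$.*

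In particular, each action of a rank-$d$ MDP has block rank $O(d)$ after being held adaptively for $O(\log^2d)$ steps.

### 4.3 Exact Forward-Backward Representations

We now let the agent hold each chosen action $a$ until a time $\tau_a$. For a bounded measurable reward $r$, define the action gap and its one-step variation by

$$g_r(s,a)=V_r^\star(s)-Q_r^\star(s,a),\qquad \Lambda_r=\sup_{s,a,b}\int P_a(s,ds')\,|g_r(s',b)-g_r(s,b)| .$$

**Theorem 4.6 (Exact FB Representation).** *Suppose that $N(k)\le d$ for every $P_a$, with $d\ge2$. There are $T=O(k\log^2d)$, reward-independent rules $\tau_a$ with $\mathbb E_s\sum_{t<\tau_a}\gamma^t\le T$, and a set $I$ of $O(|\mathcal A|d)$ abstract states with distributions $\mu_i$, such that the following hold.*

1. *For all $s,a$, we have $\mathbb E_s[\gamma^{\tau_a};\,s_{\tau_a}\in\cdot]=\sum_{i\in I}\varphi_i(s,a)\mu_i$ with $\varphi_i\ge0$. The abstract state reached is a function of $a$ and $s_{\tau_a}$.*

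2. *Equation (1) holds exactly at all abstract states $i$, for all $z$, in dimension $|I||\mathcal A|$. Here $\pi_z:I\to\mathcal A$, and $M^{\pi_z}(i,a,\cdot)$ counts every primitive step of the original MDP started from $\mu_i$.*

3. *Let $Q_r^\pi(s,a)$ be the return from holding $a$ at $s$ and then following $\pi:I\to\mathcal A$. For every bounded $r$, the policy $\pi_{z_r}$ maximizes $Q_r^\pi(s,a)$ for all $s,a$, and*

$$V_r^\star(s)-Q_r^{\pi_{z_r}}(s,a)\le T\,g_r(s,a)+\frac{6\,T\Lambda_r}{1-\gamma}. \tag{2}$$

The first term in (2) pays for the prescribed first action. The second has the same order as the bound that the same argument gives for fixed $T$-fold repetition with full state information. There is no spectral or realization term.

## 5 Temporal Abstraction in Examples

### 5.1 Noisy and Deterministic Motion

Consider a Gaussian random walk on the unit $n$-torus, with constant drift and step deviation $\varsigma$. No Fourier multiplier vanishes, so $P^k$ has infinite rank for every $k$. However, its density is at most $h=(1+1/(\varsigma\sqrt k))^n$. Every $k$-room therefore has volume at least $3/(4h)$, and adaptive termination achieves block rank $O(h)$.

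In contrast, injective deterministic dynamics on an infinite space have infinitely many disjoint orbit segments of each length. By Proposition 4.3, no rule of bounded mean duration is then even approximately of finite rank.

### 5.2 The Logarithmic Delay Is Necessary

**Theorem 5.1 (Lower Bound on the Duration).** *For every integer $T\ge2$ there are a finite chain and an integer $d$, with $N(1)\le d$ and $\log d\le CT\log T$, such that every rule of mean duration at most $T$ has an exit kernel of nonnegative rank at least $cTd$.*

Thus $\log d$ in Theorem 4.4(a) cannot be replaced by $o(\log d/\log\log d)$.

## 6 A Recipe for Exact Forward-Backward Representations

The rule in Theorem 4.4(b) is built in three steps.

1. Greedily cover the rows of the SR by one measure. If there are few rooms, this yields a stopped chain dominated by a measure of mass $O(d)$.
2. Reverse this chain and cluster states whose recent *pasts* have similar distributions. An entropy budget of $O(\log d)$ shows that $O(d)$ clusters suffice.
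3. Run the chain for a longer geometric time, then accept or restart. A Harnack-type inequality bounds the resulting density from below throughout each cluster. Acceptance can therefore impose a fixed distribution on each cluster and still succeed with constant probability.

For a known finite chain, these steps need only matrix operations and greedy selections.

## 7 Conclusion

The rank attainable by adaptive termination is the number of rooms, up to a constant factor and a logarithmic change of time scale. After polylogarithmic abstraction, approximate rank, exact rank, nonnegative rank and block rank are all governed by this one quantity. Whenever it is finite, the low-rank structure assumed by FB can be made exact through the choice of decision times.

## 8 Limitations and Future Work

First, the rules depend on the true dynamics. We do not analyze how to learn them, and our constants are large and unoptimized.

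Second, exactness does not make the abstraction lossless. The bound (2) is informative when action gaps vary slowly, and Theorem 4.6 needs finitely many actions.

Finally, a factor $\log\log d$ separates Theorems 4.4(a) and 5.1. We do not know whether the second logarithm in Theorem 4.4(b) is necessary.

## Appendix A: Proofs

We write $K\le\nu$ if $K(x,\cdot)\le\nu$ for every $x$. The symbols $\wedge$ and $\vee$ denote the minimum and maximum of measures. Densities of kernels are chosen jointly measurable, as is possible on a standard Borel space. This makes all weights below measurable in the starting state. A kernel is *$T$-attainable* if it is the exit kernel of a rule of duration at most $T$.

### A.1 Rooms Obstruct Low Rank

*Proof of Proposition 4.3.* Take finitely many disjoint $k$-rooms $W_i$, with witnesses $x_i$. Markov's inequality gives $K_\tau(x_i,W_i)\ge\frac34-\frac18=\frac58$. Hence

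$$K_\tau(x_i,W_i)-\sum_{j\ne i}K_\tau(x_i,W_j)\ge\frac14 .$$

The matrix $(K'(x_i,W_j))_{ij}$ is therefore strictly diagonally dominant, so it is invertible. ∎

*Proof of Corollary 4.5.* Choose $j\ge1$ with $\varepsilon^j<1/4$. The kernel

$$K^j-(K-K')^j=\sum_{i=0}^{j-1}(K-K')^iK'K^{j-1-i}$$

has rank at most $jd$, and its rows are within $\varepsilon^j$ of those of $K^j$. The latter is the exit kernel of a rule of mean duration at most $jT$. Proposition 4.3 gives $N(8jT)\le jd$, and Theorem 4.4 applies. ∎

### A.2 From Rooms to Domination

**Lemma A.1 (Composition and Restarting).** *Let $K$ be $T$-attainable.*

*(i) If $K'$ is $T'$-attainable, then $KK'$ is $(T+T')$-attainable.*

*(ii) Let $A$ be a kernel with $0\le A\le K$ and $|A(x,\cdot)|\ge p>0$ for all $x$. Then $K_A=\sum_{n\ge0}(K-A)^nA$ is $(2T/p)$-attainable. If $A\le\nu$, then $K_A\le\nu/p$. If the rows of $A$ are nonnegative combinations of some anchors, so are those of $K_A$.*

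*In particular, taking $A=K/m$ shows that $K^{(m)}$ is $2mT$-attainable.*

*Proof.* Split each $U_t$ into countably many independent uniform variables, so that different rounds use independent randomness. For (i), run one rule after the other.

For (ii), run the rule for $K$ repeatedly. When a round started at $x$ ends at $y$, stop with probability $\frac{dA(x,\cdot)}{dK(x,\cdot)}(y)$. The exit kernel is $K_A$. At any time, the current round has expected remaining length at most $T$. Each later round has conditional mean length at most $T$, and is the last with conditional probability at least $p$. The duration is thus at most $T+T/p$. The other claims follow from the series, since $(K-A)^n$ has row mass at most $(1-p)^n$. ∎

To prove Theorem 4.4, it therefore suffices to find an attainable kernel whose rows *dominate* combinations of few anchors, with mass bounded below by a universal constant. Anchors may be normalized afterwards.

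**Lemma A.2 (Domination).** *If $N(k)\le d$, there are an $O(k)$-attainable kernel $Q$ and a measure $\nu_0$ with $Q\le\nu_0$ and $|\nu_0|\le96d$.*

*Proof.* Let $R=P^{(k+1)}$ and $\omega_0=0$. While there is a state $x_n$ with $|R(x_n,\cdot)\wedge\omega_{n-1}|<1/48$, set $\omega_n=\omega_{n-1}\vee R(x_n,\cdot)$. Each step adds more than $47/48$ and at most $1$ to the mass.

Suppose the process reaches $n=2d$. Partition $\mathcal S$ into sets $E_1,\dots,E_n$ with $\omega_n=R(x_i,\cdot)$ on $E_i$, and put $v_i=R(\cdot,E_i^c)$. Then

$$\sum_iv_i(x_i)=n-|\omega_n|<d/24,$$

so more than $d$ indices satisfy $v_i(x_i)\le1/24$.

The sets $W_i=\{v_i<1/2\}$ are disjoint. With $\beta=k/(k+1)$ we have $v_i\ge\beta Pv_i$, so $\beta^tv_i(X_t)$ is a nonnegative supermartingale. Since $\beta^k\ge1/e$, the maximal inequality gives

$$\mathbb P_{x_i}(X_t\notin W_i\text{ for some }t\le k)\le2e\,v_i(x_i).$$

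As $2e/24<1/4$, we obtain more than $d$ disjoint $k$-rooms, a contradiction.

The process thus stops at a measure $\omega$ with $|\omega|\le2d$ and $|R(x,\cdot)\wedge\omega|\ge1/48$ for all $x$. Apply Lemma A.1(ii) with $A(x,\cdot)=R(x,\cdot)\wedge\omega$, and take $\nu_0=48\omega$. ∎

### A.3 Entropy Estimates

**Lemma A.3 (Stable Futures and Flat Densities).** *Let $Q\le\nu$ be any Markov kernel, let $L\ge\max(1,\log|\nu|)$ and $m\ge2$, and put $G=Q^{(m)}$.*

*(i) The function $\epsilon(y)=\int Q(y,dz)\,\|G(z,\cdot)-QG(y,\cdot)\|$ satisfies $G\epsilon\le2\sqrt{L/m}$ everywhere.*

*(ii) Suppose also that $\nu Q\le(1+\kappa)\nu$. Let $f$ be the $\nu$-density of $\alpha G$, where $\alpha$ is a probability measure. If $(Y_j)$ is the $Q$-chain with $Y_0\sim\alpha G$, then*

$$\mathbb P\Big(\frac{f(Y_j)}{f(Y_0)}\notin[\tfrac12,2]\Big)\le6\Big((1+\kappa)^j-1+\frac{3jL}m\Big).$$

*Proof.* For a probability measure $\mu=f\nu\le\nu$, let $H(\mu)=-\int f\log f\,d\nu$. This functional is concave and takes values in $[0,L]$. The measure $\alpha G$ is a mixture of $\alpha GQ^j$, with weight $(1-1/m)^j\ge1-j/m$, and another probability measure below $\nu$. Hence

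$$H(\alpha GQ^j)\le H(\alpha G)+jL/m. \tag{A1}$$

(i) Put $h(y)=H(G(y,\cdot))$. By (A1) and $QG=GQ$,

$$\int Q(y,dz)\,\mathrm{KL}\big(G(z,\cdot)\,\|\,QG(y,\cdot)\big)=H(QG(y,\cdot))-Qh(y)\le h(y)-Qh(y)+\frac Lm .$$

Since $G-GQ=(Q-GQ)/m$, we have $G(h-Qh)\le L/m$. Pinsker's and Jensen's inequalities now give $(G\epsilon)^2\le4L/m$.

(ii) Let $Z=f(Y_j)/f(Y_0)$. Then $\mathbb EZ\le\int Q^jf\,d\nu\le(1+\kappa)^j$. The density $f_j$ of $Y_j$ satisfies $f\ge(1-1/m)^jf_j$. Together with (A1), this gives

$$\mathbb E\log Z\ge-2j/m-H(\alpha GQ^j)+H(\alpha G)\ge-3jL/m .$$

The function $t-1-\log t$ is nonnegative and exceeds $1/6$ outside $[\frac12,2]$. Markov's inequality completes the proof. ∎

**Parameters for Theorem 4.4.** For a finite measure $\mu$ and $\kappa\in(0,1]$, the measure $\mu^\kappa=\sum_{j\ge0}(1+\kappa)^{-j}\mu Q^j$ satisfies

$$\mu\le\mu^\kappa,\qquad\mu^\kappa Q\le(1+\kappa)\mu^\kappa,\qquad|\mu^\kappa|=(1+1/\kappa)|\mu| .$$

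In Sections A.4–A.6, take $Q$ and $\nu_0$ from Lemma A.2, and set

$$\delta=10^{-4},\qquad\nu=\nu_0^\delta,\qquad V=|\nu|,\qquad L=10\log V,\qquad m=\lceil L/\delta^2\rceil .$$

Then $1/\delta\le V=O(d)$ and $m=O(\log d)$. Let $q(y,z)\in[0,1]$ be the $\nu$-density of $Q$.

### A.4 Nonnegative Rank: Proof of Theorem 4.4(a)

Let $G=Q^{(m)}$ and $\eta=1/128$. Call $y$ *calm* if $\epsilon(y)\le\eta$. By Lemma A.3(i), every row of $G$ gives the calm states mass at least $1-2\delta/\eta\ge5/6$.

We attach an anchor to each calm state (Step 1), reduce to finitely many starting distributions (Step 2), and select few anchors that serve all of them (Steps 3 and 4).

**Step 1: Approximate covers give exact domination.** Let $g$ be the $\nu$-density of $G$. For calm $y$, put $b_y(x)=\int Q(y,dz)g(z,x)$. Let $\mu_y$ be the restriction of $b_y\nu$ to

$$\Big\{x:\int Q(y,dz)\,|g(z,x)-b_y(x)|\le\tfrac14b_y(x)\Big\}.$$

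Then $|\mu_y|\ge1-4\epsilon(y)\ge1/2$. By the definition of this set, every measure $0\le\xi\le Q(y,\cdot)$ satisfies

$$\xi G\ge(|\xi|-\tfrac14)_+\,\mu_y .$$

For a finitely supported measure $w\ge0$ on calm states and a probability measure $\sigma$, define the score

$$\Phi(w,\sigma)=|\sigma\wedge wQ|-|w|/4 .$$

Let $\chi\in[0,1]$ be the density of $\sigma\wedge wQ$ with respect to $wQ$, and put $\xi_y=\chi\,Q(y,\cdot)$. Since $\sum_yw_y\xi_y=\sigma\wedge wQ$, we get

$$\sigma G\ge\sum_yw_y(|\xi_y|-\tfrac14)_+\,\mu_y, \tag{A2}$$

and the right side has mass at least $\Phi(w,\sigma)/2$. The score is $1$-Lipschitz in each argument for the norm $\|\cdot\|$.

**Step 2: Few distributions need to be served.** Take a maximal family of calm states $y_i$ whose measures $\sigma_i=QG(y_i,\cdot)$ are pairwise more than $4\eta$ apart. The sets $\{z:\|G(z,\cdot)-\sigma_i\|\le2\eta\}$ are disjoint. Each has $Q(y_i,\cdot)$-mass at least $1/2$, hence $\nu$-mass at least $1/2$. The family therefore has at most $2V$ members.

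**Step 3: Random covers have a good expected score.** Fix $\sigma=\sigma_i=f\nu$, and let $\theta\in(0,1]$ be a median of $f$ under $\sigma$. Let $E^-$ and $E^+$ be the sets of calm states with $f\le\theta$ and $f\ge\theta$, respectively. Then

$$\sigma(E^\pm)\ge1/3,\qquad\nu(E^+)\le1/\theta .$$

Let $E$ be either set and let $\Omega\supseteq E$. Draw $M=\lceil512\,\nu(\Omega)\rceil$ independent points $Y_l$ from $\nu(\cdot\mid\Omega)$, and put

$$w=\frac{\nu(\Omega)}M\sum_{l=1}^M(f\mathbf 1_E)(Y_l)\,\delta_{Y_l}.$$

Then $\mathbb E|w|=\sigma(E)$.

Define $q'(y,z)=q(y,z)\mathbf 1\{f(y)\le2f(z)\}$, $p(z)=\sum_yw_yq'(y,z)$, and $\bar p=\mathbb Ep$. Let $f_1$ be the density of $\sigma Q$. We have three estimates.

- Lemma A.3(ii) with $j=1$ gives $\int\bar p\,d\nu\ge\sigma(E)-7\delta$.
- Since $\bar p\le f_1$ and $f\ge(1-1/m)f_1$, we have $\int(\bar p-f)_+\,d\nu\le1/m\le\delta$.
- We have $\operatorname{Var}p(z)\le\frac1{512}\int f(y)^2q'(y,z)^2\nu(dy)\le f(z)f_1(z)/256$. By Cauchy–Schwarz, $\mathbb E\int|p-\bar p|\,d\nu\le1/16$.

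Since $p\nu\le wQ$, these estimates imply

$$\mathbb E\,\Phi(w,\sigma)\ge\tfrac34\sigma(E)-8\delta-\tfrac1{16}\ge\tfrac18 . \tag{A3}$$

**Step 4: One shared sample, with repairs.** Draw a single sample with $\Omega=\mathcal S$, and use it for every $\sigma_i$ with $E=E^-$. For fixed $i$, each sampled point has weight at most $\theta/512$, and the expected total weight is at most $1$.

The Efron–Stein inequality states that $\operatorname{Var}Z\le\sum_l\mathbb E(Z-Z_l)^2$ when $Z$ is a function of independent variables and $Z_l$ is a function of all but the $l$-th (Boucheron et al., 2013, Theorem 3.1). Deleting one point at a time gives $\operatorname{Var}\Phi(w,\sigma_i)\le\theta/512$. By (A3) and Chebyshev's inequality,

$$\mathbb P\big(\Phi(w,\sigma_i)<1/16\big)\le\theta/2 .$$

When this event occurs, repair it with a separate sample for $\Omega=E=E^+$. By (A3), some outcome of that sample has score at least $1/8$, and it has at most $513/\theta$ points. The expected number of points added for each $i$ is at most $257$.

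There is therefore a set of at most $\lceil512V\rceil+514V$ calm states that supports, for every $i$, a measure $w^i$ with $\Phi(w^i,\sigma_i)\ge1/16$.

**Step 5: Complete the proof.** For calm $y$, take the first $i$ with $\|QG(y,\cdot)-\sigma_i\|\le4\eta=1/32$. Then $\Phi(w^i,QG(y,\cdot))\ge1/32$. By (A2), $QG^2(y,\cdot)$ dominates a combination of the selected anchors of mass at least $1/64$. Every row of $GQG^2$ thus dominates one of mass at least $5/384$. This kernel is $O(km)$-attainable, so Lemma A.1(ii) proves (a). ∎

### A.5 Block Rank: Proof of Theorem 4.4(b)

Put $\kappa=\delta^2/m$, $\rho=\nu^\kappa$, and $n=\lceil L/\kappa\rceil=O(\log^2d)$. Since $V\ge1/\delta$, we have

$$|\rho|+1\le5LV^5\le V^{10}=e^L .$$

Since $Q\le\nu$, the measure $\rho$ has a finite density $u=d\rho/d\nu\ge1$.

**Step 1: Cluster the reversed chain.** For $y,z\in\mathcal S$, define

$$\hat Q(z,dy)=\frac{q(y,z)\,\rho(dy)}{(1+\kappa)\,u(z)} .$$

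Its row mass is at most $1$ for $\rho$-almost every $z$, because $\rho Q\le(1+\kappa)\rho$. Set the exceptional rows to zero, and send all missing mass to a new absorbing state $\partial$. Then $\hat Q\le\rho+\delta_\partial$. On $\mathcal S\times\mathcal S$ we have

$$\rho(dy)Q(y,dz)=(1+\kappa)\,\rho(dz)\hat Q(z,dy),\qquad\hat Q(z,dy)\le\frac{u(y)}{u(z)}\,\nu(dy). \tag{A4}$$

Let $\hat G=\hat Q^{(m)}$ and, in this section, $\eta=1/100$. Equip $\mathcal S$ with the pseudometric $\|\hat G(z,\cdot)-\hat G(z',\cdot)\|$. Call $z$ *heavy* if its closed ball of radius $2\eta$ has $\nu$-mass at least $1/100$.

A maximal family of heavy states at pairwise distances greater than $4\eta$ has at most $100V$ members, since their balls are disjoint. Assign each heavy state to the first member within distance $4\eta$. This partitions the heavy states into at most $100V$ cells $C_i$ of diameter at most $8\eta$. Discard the $\rho$-null cells. The anchors will be $\rho(\cdot\mid C_i)$.

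**Step 2: Compare forward and backward paths.** Fix $x$ and write $\sigma=Q^{(n)}(x,\cdot)=f\rho$, with $f(\partial)=0$. Let $(Y_j)$ and $(\hat Y_j)$ be the $Q$-chain and the $\hat Q$-chain started from $\sigma$.

For $j\le m/\delta$, we have $(1+\kappa)^j\le1+2\delta$ and $jL/n\le\delta$. Lemma A.3(ii), applied with measure $\rho$ and horizon $n$, gives

$$\mathbb P\big(f(Y_j)/f(Y_0)\notin[\tfrac12,2]\big)\le30\delta . \tag{A5}$$

Consider paths $(y_0,\dots,y_j)$ with $f(y_j)>0$. By (A4), the forward law has density $(1+\kappa)^jf(y_0)/f(y_j)$ there with respect to the reversed backward law. Hence, for measurable $E\subseteq\mathcal S^{j+1}$ and $j\le m/\delta$,

$$\mathbb P\big((Y_0,\dots,Y_j)\in E\big)\le30\delta+3\,\mathbb P\big((\hat Y_j,\dots,\hat Y_0)\in E\big). \tag{A6}$$

Let $J\ge1$ be an independent geometric variable with mean $m$. Then $\mathbb P(J+1>m/\delta)\le2\delta$.

**Step 3: Most states are heavy.** For $y\in\mathcal S$, let

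$$Z_y=\{z\in\mathcal S:\ u(z)\le4u(y),\ \|\hat G(z,\cdot)-\hat Q\hat G(y,\cdot)\|\le\eta\}.$$

This set has diameter at most $2\eta$. If it contains a state that is not heavy, then $\nu(Z_y)<1/100$, and (A4) gives $\hat Q(y,Z_y)\le0.04$.

Lemma A.3(i), applied to $\hat Q$, shows that $\|\hat G(\hat Y_{J+1},\cdot)-\hat Q\hat G(\hat Y_J,\cdot)\|>\eta$ with probability at most $2\delta/\eta=0.02$. Therefore

$$\mathbb P\big(\hat Y_{J+1}\in\mathcal S\text{ is not heavy and }u(\hat Y_{J+1})\le4u(\hat Y_J)\big)\le0.06 .$$

The $\nu$-density of $\sigma$ is $fu$. By Lemma A.3(ii) with measure $\nu$, the bound (A5) for $j=1$ also holds with $fu$ in place of $f$. Thus $u(Y_0)\le4u(Y_1)$ with probability at least $1-60\delta$.

Apply (A6) with $j=J+1$ and $E=\{y_0\text{ not heavy},\ u(y_0)\le4u(y_1)\}$, and average over $J$. This gives

$$\sigma(\text{not heavy})\le60\delta+2\delta+30\delta+0.18<1/4 .$$

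**Step 4: Most states have a past of comparable density.** Let

$$\Theta=\big\{z\in\mathcal S:\ \hat G\big(z,\{y\in\mathcal S:f(y)\ge f(z)/2\}\big)<1/20\big\},$$

and consider $E=\{y_j\in\Theta,\ f(y_0)\ge f(y_j)/2\}$.

Averaged over $j=J$, the backward probability of $E$ is at most $1/20$. For $j\le m/\delta$, we have $\mathbb P(Y_j\in\Theta)\ge\sigma(\Theta)-j/n$. By (A5), the forward probability of $E$ is then at least $\sigma(\Theta)-31\delta$. Averaging (A6) gives

$$\sigma(\Theta)\le31\delta+2\delta+30\delta+3/20<1/4 .$$

**Step 5: A Harnack inequality on cells.** By (A4), $(1+\kappa)\hat Qf$ is the $\rho$-density of $\sigma Q$. Moreover, $\sigma Q\le\frac n{n-1}\sigma\le(1+\kappa)\sigma$. Thus $\hat Qf\le f$ almost everywhere. Iterating, with $\hat Q\le\rho+\delta_\partial$, gives $\hat Gf\le f$ almost everywhere.

Take $z\in C_i\setminus\Theta$ and any $z'\in C_i$. The probabilities that $\hat G(z,\cdot)$ and $\hat G(z',\cdot)$ assign to a set differ by at most $4\eta$. Hence

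$$\hat Gf(z')\ge\frac{f(z)}2\Big(\frac1{20}-4\eta\Big)=\frac{f(z)}{200}.$$

So $a_i=\operatorname*{ess\,inf}_{C_i}f$ satisfies $a_i\ge f(z)/200$ for all $z\in C_i\setminus\Theta$. By Steps 3 and 4,

$$Q^{(n)}(x,\cdot)\ge\sum_ia_i\,\rho|_{C_i},\qquad\sum_ia_i\,\rho(C_i)\ge\frac{\sigma(\text{heavy}\setminus\Theta)}{200}\ge\frac1{400}.$$

The cells do not depend on $x$, and $Q^{(n)}$ is $O(kn)$-attainable. Lemma A.1(ii) proves (b). ∎

### A.6 Duration $O(k)$: Proof of Theorem 4.4(c)

Let $q_j$ be the $\nu$-density of $Q^j$ obtained by composing $q$. Let $\mu_y$ be the restriction of $Q^2(y,\cdot)$ to $S_y=\{q_2(y,\cdot)\ge1/(2V)\}$. Then $|\mu_y|\ge1/2$.

Fix $x$, and put $Z=\{q_2(x,\cdot)\le1/(8V^2)\}$. Call $y$ *good for $x$* if $Q(y,Z)\le1/(4V)$. Since $Q^2(x,Z)\le1/(8V)$, the good states have $Q(x,\cdot)$-mass at least $1/2$. For good $y$ and $v\in S_y$,

$$q_3(x,v)\ge\frac1{8V^2}\int_{Z^c}q(y,z)q(z,v)\,\nu(dz)\ge\frac1{32V^3}=:t. \tag{A7}$$

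Draw $M=\lceil2V^3/t^2\rceil=O(d^9)$ independent points $Y_l$ from $\nu/V$. Let $w^x$ give weight $Vq(x,Y_l)/M$ to each $Y_l$ that is good for $x$. By Cauchy–Schwarz and independence,

$$\mathbb E\|w^xQ-\mathbb E\,w^xQ\|^2\le V^2/M .$$

This norm therefore exceeds $t$ with probability at most $1/(2V)$. Fix a sample for which it exceeds $t$ only on a set of states $x$ of $\nu$-mass at most $1/2$.

For every other $x$, we have $|w^x|\ge\frac12-t$. The density of $w^xQ^2$ is at most $q_3(x,\cdot)+t$, because $\mathbb E\,w^xQ\le Q^2(x,\cdot)$ and $q\le1$. By (A7),

$$\sum_yw^x_y\,\mu_y\le2Q^3(x,\cdot),$$

and the left side has mass at least $1/5$. One $Q$-step reaches such an $x$ with probability at least $1/2$. Every row of $Q^4$ thus dominates a combination of mass at least $1/20$, and Lemma A.1(ii) proves (c). ∎

### A.7 Exact FB Representation: Proof of Theorem 4.6

**Step 1: Treat discounting as killing.** Let $\bar P_a$ follow $P_a$ with probability $\gamma$ and otherwise move to an absorbing state $\dagger$. In a disjoint family of rooms for $\bar P_a$, at most one contains $\dagger$, and the others are rooms for $P_a$.

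Theorem 4.4(b) therefore applies with $d+1$. It gives a rule of duration at most an integer $T_0=O(k\log^2d)$. Precede this rule by $T_0$ fixed steps, which preserves the anchors, and put $T=2T_0$.

Let $\tau_a\in[T_0,\infty]$ be the same rule applied to the path without killing. Survival to time $t$ has probability $\gamma^t$, independently of that path. Hence $\mathbb E_s[\gamma^{\tau_a};s_{\tau_a}\in\cdot]$ is the killed exit kernel restricted to $\mathcal S$. Likewise,

$$\mathbb E_s\Big[\sum_{t\le l<\tau_a}\gamma^{l-t}\,\Big|\,\mathcal F_t\Big]\le T':=\min\Big(T,\frac1{1-\gamma}\Big). \tag{A8}$$

Restrict the anchors to $\mathcal S$, discard those that vanish, and normalize the rest. Let $I$ consist of the resulting pairs (action, cell). This proves part 1.

**Step 2: Factorize the SR.** Define

$$B_{i,a}=\mathbb E_{\mu_i}\sum_{t<\tau_a}\gamma^t\delta_{(s_t,a)},\qquad p(j\mid i,a)=\int\varphi_j(s,a)\,\mu_i(ds).$$

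The rows of $p$ sum to at most $\gamma^{T_0}<1$. For $\pi:I\to\mathcal A$, part 1 and the strong Markov property give

$$M^\pi(s,a,\cdot)=\mathbb E_s\sum_{t<\tau_a}\gamma^t\delta_{(s_t,a)}+\sum_j\varphi_j(s,a)\,M^\pi(j,\pi(j),\cdot). \tag{A9}$$

Integrating against $\mu_i$ yields $M^\pi=(\mathrm{Id}-p^\pi)^{-1}B$, where $p^\pi((i,a),(j,b))=p(j\mid i,a)\mathbf 1\{b=\pi(j)\}$.

Let $\pi_z$ be optimal in the finite model with transitions $p$ and reward vector $z$. Let $F(i,a,z)$ be row $(i,a)$ of $(\mathrm{Id}-p^{\pi_z})^{-1}$. Then $F(i,a,z)^\top z$ is the optimal action value of that model, which proves part 2. Since $\varphi_j\ge0$, (A9) also gives the optimality claim in part 3.

**Step 3: Bound the loss.** It suffices to prove (2) for the policy $\pi(j)\in\arg\min_b\int g_r(\cdot,b)\,d\mu_j$. By telescoping $V_r^\star$, its loss is $\mathbb E\sum_t\gamma^tg_r(s_t,a_t)$.

Consider one hold started at $(s,a)$, and put $\zeta_t(b)=|g_r(s_{t+1},b)-g_r(s_t,b)|$. By (A8) and the definition of $\Lambda_r$,

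$$\mathbb E\sum_{t<\tau_a}\gamma^t\zeta_t(b)\le T'\Lambda_r .$$

Bound $g_r(s_l,a)$ by $g_r(s,a)+\sum_{t<l}\zeta_t(a)$, exchange the sums, and apply (A8) at time $t+1$. This gives

$$\mathbb E\sum_{l<\tau_a}\gamma^lg_r(s_l,a)\le T'g_r(s,a)+T'^2\Lambda_r .$$

If $b$ is optimal at $s$, the discounted gap at the next decision is

$$\sum_j\varphi_j(s,a)\int g_r(\cdot,\pi(j))\,d\mu_j\le\mathbb E[\gamma^{\tau_a}g_r(s_{\tau_a},b)]\le T'\Lambda_r .$$

Every hold lasts at least $T_0$ steps. Summing over holds bounds the loss by

$$T'g_r(s,a)+\frac{2T'^2\Lambda_r}{1-\gamma^{T_0}}\le Tg_r(s,a)+2T'^2\Lambda_r\Big(1+\frac2{T(1-\gamma)}\Big)\le Tg_r(s,a)+\frac{6T\Lambda_r}{1-\gamma}.\qquad∎$$

### A.8 Lower Bound on the Duration: Proof of Theorem 5.1

**Step 1: The chain.** For all $r,g\ge3$ there is an $r$-regular graph of girth at least $g$ on at most $4r^g$ vertices (Erdős and Sachs, 1963). Put $\Delta=T^3$ and $\ell=4T$. Take such a graph with $r=2\Delta$ and $g=4\ell+1$, and let $n$ be its number of vertices.

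Orient the edges along Euler tours, and let $P$ move to a uniformly random out-neighbor. All in-degrees and out-degrees equal $\Delta$, so $P$ is doubly stochastic. A $1$-room contains at least $3\Delta/4$ vertices. Hence

$$N(1)\le d:=\lceil4n/(3\Delta)\rceil\le2n/\Delta,\qquad\log d=O(T\log T).$$

**Step 2: Short paths carry much of the mass.** Let $\tau$ have mean duration at most $T$, and write $K=K_\tau$ as a sum of $D$ nonnegative rank-one matrices. Put

$$K_0(x,y)=\mathbb P_x(X_\tau=y,\ \tau\le\ell).$$

Its rows have mass at least $3/4$.

Call $(x,y)$ *short* if $0<K(x,y)\le2K_0(x,y)$. On all other pairs, $K\le2(K-K_0)$. The short pairs therefore carry at least $n/2$ of the total mass $n$. Consequently, the rank-one terms that put at least a quarter of their own mass on short pairs have total mass at least $n/4$.

**Step 3: Each such term is small.** Let such a term have mass $w$, and draw $(X,Y)$ and $(X',Y')$ independently from its normalization, which is a product law. By two applications of Cauchy–Schwarz, the four pairs $(X,Y)$, $(X,Y')$, $(X',Y)$, $(X',Y')$ are all short with probability at least $4^{-4}$. Fix a value $(x',y')$ of $(X',Y')$ for which the conditional probability is at least $4^{-4}$.

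Each short pair is joined by a unique directed path of length at most $\ell$. If all four pairs are short, their paths form a tree, by the girth bound. The paths $x\to y$ and $x'\to y'$ must then meet. Otherwise some edge of the tree separates them, and the paths $x\to y'$ and $x'\to y$ cross that edge in opposite directions.

The path $x'\to y'$ has at most $\ell+1$ vertices. Paths through a given vertex $v$ have total $K_0$-mass at most $\sum_x\sum_{t=0}^\ell P^t(x,v)=\ell+1$. Therefore $4^{-4}w\le2(\ell+1)^2$. Combining this with Step 2,

$$D\ge\frac n{2048(\ell+1)^2}\ge\frac{dT^3}{4096(4T+1)^2}\ge cTd.\qquad∎$$
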